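\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{A short proof of minimum description length consistency for generalized integer-valued autoregressive model with change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~This article gives a short direct proof of the three consistency theorems of Sheng and Wang (2023) for minimum description length (MDL) estimation in the multiple change-points generalized integer-valued autoregressive (MCP-GINAR) model. On the whole parameter space, the Poisson quasi-likelihood lies below an explicit concave quadratic. Comparing the estimator with two competing models then reduces the theorems to bounds on the partial sums of one fixed function of the data. These bounds follow from a coupling and the martingale inequalities of Doob and Burkholder. Weak and strong consistency come from the same argument, which also sharpens two of the rates. A short supplement lowers the required moments from $4+\eta$ and $8+\eta$ to $2+\eta$ and $4+\eta$.
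\\~\\
$\mathbf{Keywords:}$ GINAR($p$) model $\cdot$ multiple change-points $\cdot$ minimum description length $\cdot$ strong consistency $\cdot$ maximal inequality
\end{minipage}
\end{center}

\section{Introduction}
Autoregressions built from thinning operators are standard models for time series of counts. The first order model of \cite{AA} uses binomial thinning, and \cite{Latour} allowed general counting variables and any finite order.

\begin{definition}\label{def1}
A GINAR($p$) process is a strictly stationary solution of
\begin{align}\label{ginar}
X_t=\sum_{k=1}^p\sum_{i=1}^{X_{t-k}}B_{t,k,i}+Z_t,\qquad t\in\mathbb Z.
\end{align}
The variables $B_{t,k,i}$ and $Z_t$ are independent, non-negative and integer-valued. Those with time index greater than $t$ are jointly independent of $\mathcal G_t=\sigma(X_s,s\le t)$. The law of $B_{t,k,i}$ depends only on $k$ and has mean $\alpha_k$, where $\alpha_p>0$ and $\sum_k\alpha_k<1$. The $Z_t$ have a common law with mean $\gamma>0$.
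\end{definition}

A series with structural changes is obtained by joining pieces of such processes.

\begin{definition}\label{def2}
Let $0=\lambda_0<\lambda_1<\dots<\lambda_{m+1}=1$, and let $\tau_j=[n\lambda_j]$ be the integer part of $n\lambda_j$. For $j=1,\dots,m+1$, let $\{X_{t,j}\}$ be a GINAR($p_j$) process that does not depend on $n$. The MCP-GINAR sample of size $n$ is given by
$$X_{\tau_{j-1}+i}=X_{i,j},\qquad 1\le i\le n_j=\tau_j-\tau_{j-1}.$$
\end{definition}

Estimating $m$, the locations, the orders and the parameters is a model selection problem. \cite{Yao} used Schwarz's criterion for changes in a normal mean, and \cite{DLR} introduced an MDL criterion for piecewise autoregressions. The consistency of MDL was studied by \cite{DY} and \cite{DHY}. For counts, \cite{DK} proved consistency in probability of a penalized Poisson quasi-likelihood estimator, with location errors $O_p(1)$ and without order selection.

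\cite{SW} gave weak and strong consistency theorems for MDL in the MCP-GINAR model, with the orders selected as well. Theirs is the only proof of these theorems that we know. It checks the hypotheses of the general theory of \cite{DY}, where the main work is done. That route involves uniform approximations of the likelihood and two of its derivatives, a uniform ergodic theorem, the estimation theory of \cite{AF} and, for strong consistency, geometric strong mixing.

This article makes three contributions. First, we reduce all three theorems of \cite{SW} to two deterministic inequalities (Lemma \ref{compare}). No expansion of an estimator and no limit theorem uniform in the parameter is needed. Second, we bound the random terms in these inequalities by a single moment estimate (Lemma \ref{maximal}), without mixing theory or a law of the iterated logarithm. Third, we obtain sharper rates and weaker moment conditions.

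The individual devices have earlier sources. Locating the true change-points first and then discarding the surplus ones is also the plan of \cite{DY}. Working on the common refinement of two partitions, with bounds of H\'ajek--R\'enyi type, is familiar from least squares segmentation; see \cite{LM}, \cite{Boysen} and, recently, \cite{SKM}. The passage from squared error to location error is the argument of Theorem 8 in \cite{Lin}. Lemma \ref{maximal} follows the projection and coupling method of \cite{Wu}, and contraction arguments for count autoregressions appear in \cite{DT}. What we add is their combination with the global bound (\ref{quad}), which gives almost sure selection at the exact MDL penalty. Every step borrowed from these papers is proved below.

Section 2 records elementary properties of the GINAR($p$) model and its quasi-likelihood. Section 3 states the assumptions and theorems, and Section 4 concludes. The proofs are in the Appendix.

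\section{Statistical properties of GINAR($p$) model}
Fix an upper bound $P_0$ for the orders and put $Y_t=(1,X_{t-1},\dots,X_{t-P_0})\T$. Parameters are padded with zeros, so that
$$\theta=(\gamma,\alpha_1,\dots,\alpha_p,0,\dots,0)\T\in\mathbb R^{P_0+1},\qquad \xi_t(\theta)=\theta\T Y_t.$$
We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the size of a finite set, and $\|\cdot\|_r$ for the $L^r$ norm. The next two Remarks concern a square integrable GINAR($p$) process with parameter $\theta$.

\begin{remark}\label{rem1}
By (\ref{ginar}), $\E(X_t|\mathcal G_{t-1})=\xi_t(\theta)\ge\gamma$ and ${\rm Var}(X_t|\mathcal G_{t-1})\ge{\rm Var}(B_{t,p,1})X_{t-p}$. An integer-valued variable with mean in $(0,1)$ has positive variance, and $\E X_{t-p}>0$. Hence $X_t$ is not almost surely a function of its past.
\end{remark}

\begin{remark}\label{rem2}
If $h\T Y_t=0$ almost surely, then $h=0$. Otherwise some lag has a nonzero coefficient, and solving for the most recent such lag contradicts Remark \ref{rem1}.
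\end{remark}

\subsection{Poisson quasi-likelihood}
The Poisson quasi log-likelihood of one observation and its gradient are
$$\ell_t(\theta)=X_t\log\xi_t(\theta)-\xi_t(\theta),\qquad s_t(\theta)=\Big(\frac{X_t}{\xi_t(\theta)}-1\Big)Y_t,$$
and the Hessian is $-X_tY_tY_t\T/\xi_t(\theta)^2$. Let $\theta$ and $\theta+h$ be points of $(0,\infty)\times[0,1]^{P_0}$ with norm at most $K$. On the line segment between them we have $0<\xi_t\le K|Y_t|$. Taylor's formula therefore gives
\begin{align}\label{quad}
\ell_t(\theta+h)-\ell_t(\theta)\le h\T s_t(\theta)-h\T W_th,\qquad W_t=\frac{X_tY_tY_t\T}{2K^2|Y_t|^2}.
\end{align}
This holds for any non-negative data. The matrix $W_t$ is free of the parameter, and $h$ need not be small.

For the process in Remarks \ref{rem1} and \ref{rem2}, conditioning on $\mathcal G_{t-1}$ replaces $X_t$ by $\xi_t(\theta)>0$. Thus, at the true parameter,
\begin{align}\label{means}
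\E s_t(\theta)=0,\qquad \E W_t\ \text{is positive definite}.
\end{align}

\section{Main result}
We now define the estimator and state the results. Theorems \ref{known}--\ref{strong} contain the theorems with the same numbers in \cite{SW}.

\medskip\noindent\emph{\textbf{Notations:}}
\begin{itemize}
\item A model is $\mathcal F=(m,\bm\lambda,\bm p,\bm\theta)$, and its segments are the integer intervals $(\tau_{j-1},\tau_j]$. We write $\theta_{\mathcal F}(t)=\theta_j$ for $t$ in the $j$-th segment.
\item The data follow Definition \ref{def2} with true model $\mathcal F^0=(m^0,\bm\lambda^0,\bm p^0,\bm\theta^0)$. The true segments are $T_j=(\tau^0_{j-1},\tau^0_j]$. The processes of different segments may be dependent.
\item For the sample, $Y_t$, $\ell_t$, $s_t$ and $W_t$ are computed from the observed past, also across change-points. The initial values $X_{1-P_0},\dots,X_0$ are fixed non-negative integers.
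\end{itemize}
\emph{\textbf{Assumptions:}}
\begin{itemize}
\item Fix $\epsilon\in(0,1)$ and compact sets $\Theta_j(p)\subset(0,\infty)\times[0,1]^p$. The class $\mathcal M$ consists of the models with $m\le M_0=[1/\epsilon]+1$ and
$$\lambda_j-\lambda_{j-1}\ge\epsilon,\qquad 1\le p_j\le P_0,\qquad\theta_j\in\Theta_j(p_j),\qquad j=1,\dots,m+1.$$
\item $\mathcal F^0\in\mathcal M$, and the parameter changes at each change-point: $\theta_j^0\ne\theta_{j+1}^0$.
\end{itemize}
The criterion is
\begin{align}\label{mdl}
{\rm MDL}(\mathcal F)=\log m+(m+1)\log n+\sum_{j=1}^{m+1}\Big(\log p_j+\frac{p_j+1}2\log n_j\Big)-\sum_{t=1}^n\ell_t(\theta_{\mathcal F}(t)),
\end{align}
where $\log m$ is read as $0$ if $m=0$. The estimator $\hat{\mathcal F}=(\hat m,\hat{\bm\lambda},\hat{\bm p},\hat{\bm\theta})$ is any measurable minimizer over $\mathcal M$. Estimated and true vectors are compared on the event $\hat m=m^0$. Each moment condition below is imposed for all $j$ and some $\eta>0$.

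\begin{theorem}\label{known}
Let $\E X_{t,j}^{2+\eta}<\infty$, and restrict the minimization to $m=m^0$. Then, almost surely, $\hat{\bm\lambda}\to\bm\lambda^0$, $\hat{\bm\theta}\to\bm\theta^0$, and $\hat p_j\ge p_j^0$ for all $j$ and all large $n$.
\end{theorem}

In the remaining theorems the number of change-points is estimated.

\begin{theorem}\label{weak}
{\rm\bf(Weak Consistency)} Let $\E X_{t,j}^{4+\eta}<\infty$. Then $P(\hat m=m^0,\hat{\bm p}=\bm p^0)\to1$ and
$$|\hat{\bm\lambda}-\bm\lambda^0|=O_p(n^{-1}\log n),\qquad|\hat{\bm\theta}-\bm\theta^0|=O_p(n^{-1/2}).$$
\end{theorem}

\begin{theorem}\label{strong}
{\rm\bf(Strong Consistency)} Let $\E X_{t,j}^{8+\eta}<\infty$. Then, almost surely, $\hat m=m^0$ and $\hat{\bm p}=\bm p^0$ for all large $n$, and
$$|\hat{\bm\lambda}-\bm\lambda^0|=o(n^{-1/2}),\qquad\hat{\bm\theta}\to\bm\theta^0.$$
If $\tilde\theta_j$ maximizes the quasi-likelihood of the $j$-th estimated segment over $\Theta_j(p_j^0)$, then $\tilde\theta_j-\theta_j^0=O_p(n^{-1/2})$.
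\end{theorem}

\cite{SW} state the rate $O_p(n^{\kappa-1})$, for every $\kappa>0$, for the locations, and the rate $O_p(\sqrt{\log\log n/n})$ for $\tilde\theta_j$. Both follow from the rates above. They also take the true parameters to be interior points. We do not need this, but it makes the extra hypothesis of the next theorem automatic.

\begin{theorem}\label{half}
If the first-lag coefficient of every true segment is positive, then Theorem \ref{weak} holds under $\E X_{t,j}^{2+\eta}<\infty$, and Theorem \ref{strong} holds under $\E X_{t,j}^{4+\eta}<\infty$.
\end{theorem}

\begin{remark}\label{last}
The text of \cite{SW} requires all segments to be long, as we do, but their displayed constraint omits $j=m+1$. If the last segment is left unconstrained, Theorems \ref{known} and \ref{weak} remain true, whereas strong consistency can fail. Both facts are proved at the end of the Appendix.
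\end{remark}

\section{Conclusion and discussion}
The consistency of MDL for the MCP-GINAR model rests on two comparisons. Comparison with the true model puts an estimated change-point near each true one. The second competitor keeps only those estimated change-points and uses the true orders and parameters. The estimator gains $o(\log n)$ in quasi-likelihood over it, while any surplus lag or segment costs at least $\frac12\log n-O(1)$.

The bound (\ref{quad}) uses the linearity of the conditional mean in the parameter. The proof therefore does not replace the theory of \cite{DY} for models such as ARMA or GARCH. We do not know whether the moment orders in Theorem \ref{half} are the smallest possible.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Throughout, $c$ and $C$ are positive non-random constants that do not depend on $n$ and may change from line to line. We take $n$ so large that every segment of every model in $\mathcal M$ has at least $\epsilon n/2$ points. Let $K$ in (\ref{quad}) bound the norms of all admissible parameters, and put
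$$f_t=\big(s_t(\theta_1^0),\dots,s_t(\theta^0_{m^0+1}),W_t\big).$$
This is a fixed function of $U_t=(X_t,\dots,X_{t-P_0})$, and
\begin{align}\label{env}
|f_t|\le C(1+X_t)|Y_t|.
\end{align}
Let $\mu_j$ be its mean under the $j$-th stationary process. For an interval $I\subset T_j$, set
$$\Delta(I)=\Big|\sum_{t\in I}(f_t-\mu_j)\Big|.$$
A \emph{cell} is a nonempty intersection of a true segment with a segment of some model in $\mathcal M$. Define
$$R_n=\max_{I\text{ cell}}\Delta(I),\qquad V_n=\max_{I\text{ cell}}\frac{\Delta(I)^2}{|I|}.$$
Lemmas \ref{cell} and \ref{compare} bound the estimation errors by $R_n$ and $V_n$ on every sample path. Lemmas \ref{maximal} and \ref{rates} then bound $R_n$ and $V_n$.

\begin{lemma}\label{cell}
Let $I\subset T_j$ be an interval, let $\theta$ be admissible, and put $h=\theta-\theta_i^0$. Then
$$\sum_{t\in I}\{\ell_t(\theta)-\ell_t(\theta_i^0)\}\le
\begin{cases}C|h|\Delta(I)-c|I||h|^2,&i=j,\\ |h|\{\Delta(I)+C|I|\},&i\ne j.\end{cases}$$
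\end{lemma}

\pf{Lemma \ref{cell}} Sum (\ref{quad}) over $I$. If $i=j$, then (\ref{means}) bounds the sum by $|h|\Delta(I)+|h|^2\Delta(I)-c|I||h|^2$, and $|h|\le2K$. If $i\ne j$, drop the non-positive quadratic term and use $|\sum_{t\in I}s_t(\theta_i^0)|\le\Delta(I)+|\mu_j||I|$.\done

Let $\sigma_j$ be a point of $\{0,\hat\tau_1,\dots,\hat\tau_{\hat m},n\}$ nearest to $\tau_j^0$, for $0\le j\le m^0+1$, and put
$$d_n=\max_j|\sigma_j-\tau_j^0|,\qquad\hat D=\sum_{j=1}^{\hat m+1}(\hat p_j+3),\qquad D^0=\sum_{j=1}^{m^0+1}(p^0_j+3).$$
If $d_n\le\epsilon n/8$, then $0=\sigma_0<\sigma_1<\dots<\sigma_{m^0+1}=n$. In that case each estimated segment $J$ lies in exactly one interval $(\sigma_{j-1},\sigma_j]$, whose index we call $j(J)$. The map $J\mapsto j(J)$ is onto. We write $\hat p_J$ and $\hat\theta_J$ for the order and parameter fitted on $J$, and $h_J=\hat\theta_J-\theta^0_{j(J)}$.

\begin{lemma}\label{compare}
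Every minimizer of (\ref{mdl}), with or without the restriction $m=m^0$, satisfies
\begin{align}\label{one}
d_n\le C\{\log n+\min(R_n,V_n)\}.
\end{align}
If $d_n\le\epsilon n/8$, it also satisfies
\begin{align}\label{two}
\frac{\hat D-D^0}2\log n+cn\sum_J|h_J|^2\le C+C\frac{(R_n+d_n)^2}n.
\end{align}
\end{lemma}

\pf{Lemma \ref{compare}} Uniformly over $\mathcal M$ we have $\log n_j=\log n+O(1)$, so the penalty in (\ref{mdl}) is $\frac12\sum_j(p_j+3)\log n+O(1)$. Hence, for any $\mathcal F\in\mathcal M$ with $m=m^0$ and $\bm p=\bm p^0$, minimality gives
\begin{align}\label{basic}
\frac{\hat D-D^0}2\log n\le C+\sum_{t=1}^n\{\ell_t(\theta_{\hat{\mathcal F}}(t))-\ell_t(\theta_{\mathcal F}(t))\}.
\end{align}

\emph{First comparison.} Take $\mathcal F=\mathcal F^0$. The true and estimated segments cut $(0,n]$ into at most $M_0+m^0+1$ cells $I$. On each of them $\theta_{\hat{\mathcal F}}-\theta_{\mathcal F^0}$ is a constant $h_I$. By (\ref{basic}) and Lemma \ref{cell},
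$$c\sum_I|I||h_I|^2\le C\log n+\sum_IC|h_I|\Delta(I).$$
Each term of the last sum is at most $CR_n$. By Young's inequality it is also at most $\frac c2|I||h_I|^2+CV_n$. Therefore
\begin{align}\label{l2}
\sum_{t=1}^n|\theta_{\hat{\mathcal F}}(t)-\theta_{\mathcal F^0}(t)|^2\le C\{\log n+\min(R_n,V_n)\}.
\end{align}
If $d_n>0$, it is attained at some $1\le j\le m^0$. Put $d=\min(d_n,|T_j|,|T_{j+1}|)$, so that $d\ge\epsilon d_n/2$. On $(\tau_j^0-d,\tau_j^0+d]$ the function $\theta_{\hat{\mathcal F}}$ takes a single value $\theta$. The left side of (\ref{l2}) is thus at least
$$d\,(|\theta-\theta_j^0|^2+|\theta-\theta_{j+1}^0|^2)\ge\tfrac d2|\theta_j^0-\theta_{j+1}^0|^2\ge cd_n,$$
which proves (\ref{one}).

\emph{Second comparison.} Let $\mathcal F$ have change-points $\sigma_1,\dots,\sigma_{m^0}$, orders $\bm p^0$ and parameters $\bm\theta^0$. It belongs to $\mathcal M$, because deleting entries of $\hat{\bm\lambda}$ preserves the spacing constraint. An estimated segment $J$ consists of the cell $J\cap T_{j(J)}$ and at most two further cells, each with at most $d_n$ points. The first cell has at least $\epsilon n/2-2d_n\ge\epsilon n/4$ points. By Lemma \ref{cell}, the contribution of $J$ to the sum in (\ref{basic}) is at most
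$$C|h_J|(R_n+d_n)-cn|h_J|^2\le C\frac{(R_n+d_n)^2}n-\frac c2n|h_J|^2.$$
Summing over the at most $M_0+1$ segments proves (\ref{two}).\done

For the probabilistic part we use the inequalities of Doob and Burkholder \citep[Theorems 2.2 and 2.10]{HH}. For $r>1$ and real martingale differences $\zeta_1,\dots,\zeta_N$, they give
\begin{align}\label{burk}
\Big\|\max_{l\le N}\Big|\sum_{t=1}^l\zeta_t\Big|\Big\|_r\le C_r\Big\|\Big(\sum_{t=1}^N\zeta_t^2\Big)^{1/2}\Big\|_r\le C_rN^a\max_t\|\zeta_t\|_r,\qquad a=\max\Big(\frac12,\frac1r\Big).
\end{align}

\begin{lemma}\label{maximal}
Let $\{X_t\}$ be a GINAR($p$) process with finite mean, and let $1<r<r'$. If $g$ is a real function with $\E g(U_0)=0$ and $\|g(U_0)\|_{r'}<\infty$, then, with $a$ as in (\ref{burk}),
$$\Big\|\max_{l\le N}\Big|\sum_{t=1}^lg(U_t)\Big|\Big\|_r\le CN^a\qquad\text{for all }N\ge1.$$
\end{lemma}

\pf{Lemma \ref{maximal}} Take a copy $\{X'_t\}_{t\le0}$ of $\{X_t\}_{t\le0}$, independent of everything else. Continue it for $t\ge1$ by (\ref{ginar}), with the same $B_{t,k,i}$ and $Z_t$. Then $X'$ has the law of $X$ and is independent of $\mathcal G_0$.

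The numbers $e_t=\E|X_t-X'_t|$ are bounded, and (\ref{ginar}) gives $e_t\le\sum_k\alpha_ke_{t-k}$ for $t\ge1$. So they decay geometrically. Both processes are integer-valued, so $P(U_k\ne U'_k)\le e_k+\dots+e_{k-P_0}$ decays geometrically too. Since $\E\{g(U'_k)|\mathcal G_0\}=0$, H\"older's inequality gives, for some $\rho<1$,
$$\|\E\{g(U_k)|\mathcal G_0\}\|_r\le\|g(U_k)-g(U'_k)\|_r\le2\|g(U_0)\|_{r'}P(U_k\ne U'_k)^{1/r-1/r'}\le C\rho^k.$$
By stationarity, $g(U_t)=\sum_{k\ge0}\zeta_{t,k}$ in $L^r$, where
$$\zeta_{t,k}=\E\{g(U_t)|\mathcal G_{t-k}\}-\E\{g(U_t)|\mathcal G_{t-k-1}\},\qquad\|\zeta_{t,k}\|_r\le C\rho^k.$$
For fixed $k$ these are martingale differences in $t$. Apply (\ref{burk}) and sum over $k$.\done

\begin{lemma}\label{rates}
Suppose that $\E X_{t,j}^{2q+\eta}<\infty$.
\begin{itemize}
\item[(a)] If $q=1$, then $R_n=o(n)$ almost surely.
\item[(b)] If $q=2$, then $R_n=O_p(\sqrt n)$ and $V_n=o_p(\log n)$.
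\item[(c)] If $q=4$, then $R_n=o(\sqrt{n\log n})$ and $V_n=o(\sqrt n)$ almost surely.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{rates}} Fix $q<r<r'=q+\eta/2$. For $t\in T_j$, let $f_t^*$ be $f_t$ computed from the $j$-th stationary process with its own past, and define $\Delta^*$ from $f^*$ as $\Delta$ was defined from $f$. By (\ref{env}) and the Cauchy--Schwarz inequality, $f_t$ and $f^*_t$ are bounded in $L^{r'}$, uniformly in $t$ and $n$. They agree except at the first $P_0$ points of each true segment. Hence
\begin{align}\label{edge}
\Delta(I)\le\Delta^*(I)+\Gamma_n,\qquad\Gamma_n=\sum_{t=1}^n|f_t-f_t^*|,\qquad\|\Gamma_n\|_r\le C.
\end{align}

\emph{Bounds for $R_n$.} For $n\le N$, the sum in $\Delta^*(I)$ is a difference of two partial sums, of lengths at most $N$, of one of $m^0+1$ stationary sequences that do not depend on $n$. Lemma \ref{maximal}, applied to each coordinate, gives
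$$\Big\|\max_{n\le N}R_n\Big\|_r\le CN^a+\Big(\sum_{n\le N}\E\Gamma_n^r\Big)^{1/r}\le CN^a.$$
In particular $R_n=O_p(n^a)$. For $b>1/r$ and $\delta>0$, Markov's inequality gives
$$P\Big(\max_{n\le2^i}R_n>\delta2^{ia}i^b\Big)\le C\delta^{-r}i^{-br},$$
which is summable in $i$. By the Borel--Cantelli lemma, $R_n=o(n^a(\log n)^b)$ almost surely. We always have $a<1$. When $r>2$ we have $a=1/2$ and may take $b=1/2$. This proves the three claims about $R_n$.

\emph{Bounds for $V_n$.} Let $r>2$. Call $H$ a \emph{window} if it consists of the first or the last $\min(2^i,|T_j|)$ points of some $T_j$, with $i\ge0$. There are at most $C\log n$ windows, and they are non-random. A cell $I\subset T_j$ either shares an endpoint with $T_j$, or is a whole segment of a model and has at least $\epsilon n/2$ points. In both cases it lies in a window $H$ with $|H|\le C|I|$. By (\ref{edge}), stationarity and Lemma \ref{maximal}, $\|\max_{I\subset H}\Delta(I)\|_r\le C|H|^{1/2}$. Therefore
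$$\E V_n^{r/2}\le C\sum_H|H|^{-r/2}\,\E\max_{I\subset H}\Delta(I)^r\le C\log n.$$
So $V_n=O_p((\log n)^{2/r})=o_p(\log n)$. If $r>4$, then $P(V_n>\delta\sqrt n)\le C\delta^{-r/2}n^{-r/4}\log n$ is summable for every $\delta>0$, and $V_n=o(\sqrt n)$ almost surely.\done

\pf{Theorem \ref{known}} By Lemma \ref{rates}(a) and (\ref{one}), $R_n+d_n=o(n)$ almost surely. There are exactly $m^0$ estimated change-points, so eventually $\hat\tau_j=\sigma_j$. Hence $\hat{\bm\lambda}\to\bm\lambda^0$. Dividing (\ref{two}) by $n$ gives $\hat\theta_j\to\theta_j^0$. The coefficient of $\theta_j^0$ at lag $p_j^0$ is positive, so eventually $\hat p_j\ge p_j^0$.\done

\pf{Theorems \ref{weak} and \ref{strong}} For Theorem \ref{weak}, read limits in probability and ``eventually'' as ``with probability tending to one''. For Theorem \ref{strong}, read both in the almost sure sense.

By Lemma \ref{rates} and (\ref{one}), $d_n=O_p(\log n)$ in the first case and $d_n=o(\sqrt n)$ in the second. In both cases $(R_n+d_n)^2/n=o(\log n)$, so (\ref{two}) eventually applies and reads
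\begin{align}\label{final}
\frac{\hat D-D^0}2\log n+cn\sum_J|h_J|^2\le o(\log n).
\end{align}
Dividing by $n$ gives $\max_J|h_J|\to0$. As in the previous proof, eventually $\hat p_J\ge p^0_{j(J)}$ for all $J$. Since $J\mapsto j(J)$ is onto, it follows that $\hat D\ge D^0$, with equality only if $\hat m=m^0$ and $\hat{\bm p}=\bm p^0$. Dividing (\ref{final}) by $\log n$ shows that the integer $\hat D-D^0$ is eventually less than $1$.

Thus eventually $\hat m=m^0$, $\hat{\bm p}=\bm p^0$ and $\hat\tau_j=\sigma_j$. It follows that $\hat{\bm\theta}\to\bm\theta^0$ and $|\hat\lambda_j-\lambda_j^0|\le(d_n+1)/n$, which gives both location rates. With $\hat D=D^0$, (\ref{two}) and Lemma \ref{rates}(b) give $n|\hat{\bm\theta}-\bm\theta^0|^2=O_p(1)$. Finally, when $\hat m=m^0$ and $\hat{\bm p}=\bm p^0$, replacing $\hat\theta_j$ by $\tilde\theta_j$ yields another minimizer of (\ref{mdl}). The same bound therefore holds for $\tilde\theta_j$.\done

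This completes the proof of the three theorems. The two supplements below are not used in it.

\pf{Theorem \ref{half}} Lemmas \ref{cell} and \ref{compare} need only second moments. So it suffices to prove Lemma \ref{rates} for $q=2,4$ under $\E X_{t,j}^{q+\eta}<\infty$. Fix $q<r<r'<q+\eta$.

Consider one stationary process, and let $\pi=P(B_{t,1,1}\ge1)>0$. Given $X_{t-1}=x$, the variable $X_t$ dominates a binomial variable with parameters $x$ and $\pi$. By Chernoff's bound, the ratio $(1+X_{t-1})/(1+X_t)$ exceeds $2/\pi$ with conditional probability at most $e^{-\pi x/8}$. It never exceeds $1+x$, so it has moments of all orders. Taking products of consecutive ratios, so does $Q_t=|Y_t|/(1+X_{t-1})$. Since $\xi_t(\theta_i^0)\ge c(1+X_{t-1})$ for every $i$, we get $|f_t^*|\le C(X_tQ_t+|Y_t|)$. This lies in $L^{r'}$ by H\"older's inequality.

Next, $\Xi=1+\max_j\max_{1\le i\le P_0}X_{i,j}$ is finite and does not depend on $n$, and (\ref{env}) gives $\|\Gamma_n/\Xi\|_r\le C$. The proof of Lemma \ref{rates} now applies to $R_n/\Xi$ and $V_n/\Xi^2$. The fixed factor $\Xi$ does not affect its conclusions.\done

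\pf{Remark \ref{last}} Leave the last segment unconstrained, and use $\epsilon_0=\min(\epsilon,1-\lambda^0_{m^0})$ in place of $\epsilon$ in the estimates above. The only new case is that the last estimated segment $J_*$ has fewer than $\epsilon_0n/2$ points. Then $J_*$ is a cell ending at $n$, so Lemma \ref{rates} covers it. Inequality (\ref{one}) still holds, because the penalty is non-negative. When $d_n\le\epsilon_0n/8$, the left endpoint of $J_*$ is not one of the $\sigma_j$, so $\hat m>m^0$. This excludes the case in Theorem \ref{known}.

In Theorem \ref{weak}, $J_*$ adds at least $\log n$ to the penalty. By Lemma \ref{cell}, it adds at most $CV_n$ to the likelihood gain in the second comparison. So (\ref{two}) holds with $J_*$ omitted from $\hat D$ and from the sum, and with $CV_n-\log n$ added on the right. The right side is then $-\log n+o_p(\log n)$. The remaining segments still map onto $\{1,\dots,m^0+1\}$, so the argument after (\ref{final}) shows that the left side is eventually non-negative. The new case therefore has probability tending to zero.

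For the failure of strong consistency, take $P_0=1$ and all $\Theta_j(1)$ equal. Give the last process an interior parameter, binomial thinning, and innovations with $P(Z_i>x)\sim x^{-10}$, so that its ninth moment is finite. In this process, $\sum_ii^{-1/2}\mathbf 1\{X_{i-1}\le i^{1/40}\}=\infty$ almost surely, by the law of large numbers. By the conditional Borel--Cantelli lemma, infinitely many $i$ satisfy both $Z_i>i^{1/20}$ and $X_{i-1}\le i^{1/40}$. Each such $i$ is the length of the last true segment for some $n$ of the same order as $i$.

Suppose that the conclusion of Theorem \ref{strong} held, and let $\hat\theta$ be the last fitted parameter. For a small fixed $\delta>0$, the parameter $(1+\delta)\hat\theta$ is eventually admissible. At the sample sizes just found, give $X_n$ its own segment with this parameter. The quasi-likelihood rises by $X_n\log(1+\delta)-\delta\xi_n(\hat\theta)\ge cn^{1/20}$, while the penalty rises by $O(\log n)$. This contradicts minimality.\done

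\end{document}
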